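# MINIMIZE BEFORE AVERAGING: A SHORT PROOF OF THE POSTERIOR GUARANTEE FOR HYPERDQN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem behind HyperDQN (Li et al., 2022) concerns Bayesian linear regression. It states that the optimal linear hypermodel has exactly the posterior mean, and has the posterior covariance up to an explicit zero-mean error. The existing arguments that we know of (1) average over the random index and then (2) solve separately for the bias and the weight of the hypermodel. We give a proof that needs neither operation. For a fixed index, the loss is a single square whose center is affine in the index. A linear hypermodel can therefore minimize the loss at all indices at once, and the theorem is read off from this center. The proof has two short steps, uses no derivative or auxiliary lemma, and yields the full statement, including the formula for the error. It also applies to non-linear hypermodels and to training with finitely many indices.

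## 1 INTRODUCTION

Randomized exploration in reinforcement learning requires samples from a posterior distribution over value functions. A hypermodel (Dwaracherla et al., 2020) supplies them cheaply: it maps a random index $z$ to a model parameter, and it is trained on a squared loss whose labels are perturbed according to $z$. HyperDQN (Li et al., 2022) builds a deep $Q$-learning agent on this idea.

The training loss is justified by Theorem 1 of Li et al. (2022). In the linear-Gaussian model, its minimizer generates a Gaussian distribution with the correct mean and an unbiased covariance. Since the loss is an integral over $z$, it is natural to deal with the integral first. This choice creates two tasks.

1) **The index has to be averaged out.** One computes Gaussian moments, either in the gradient of the loss or in the loss itself, and checks that the cross terms vanish.

2) **The parameters have to be recovered in pieces.** After averaging, the bias and the weight satisfy different equations, which are solved in turn.

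In this work, we minimize at a fixed index instead. The resulting proof has the following merits.

- First, the integral is never evaluated or differentiated. This removes task 1.
- Second, one completion of the square gives the bias and the weight together, as well as existence and uniqueness. This removes task 2.
- Third, the proof shows that neither Gaussian training indices nor the restriction to linear hypermodels is responsible for the form of the minimizer (Corollary 1).

The complete proof is in Appendix A.1.

## 2 BACKGROUND

**Bayesian linear regression.** Fix features $x_1,\dots,x_N\in\mathbb R^d$. Let $\theta^\star\sim\mathcal N(\bar\theta_p,\sigma_p^2I)$ and $y_i=x_i^\top\theta^\star+\omega_i^\star$, where $\sigma_p,\sigma_\omega>0$ and the noises $\omega_i^\star\sim\mathcal N(0,\sigma_\omega^2)$ are independent of each other and of $\theta^\star$. The posterior of $\theta^\star$ is $\mathcal N(\mu,C)$, where

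$$
C^{-1}=\frac{1}{\sigma_p^2}I+\frac1{\sigma_\omega^2}\sum_{i=1}^Nx_ix_i^\top,
\qquad
C^{-1}\mu=\frac{1}{\sigma_p^2}\bar\theta_p+\frac1{\sigma_\omega^2}\sum_{i=1}^Nx_iy_i .
\tag{2.1}
$$

The matrix $C$ is positive definite, and we write $\|v\|_{C^{-1}}^2=v^\top C^{-1}v$. The observations $(x_i,y_i)$ are held fixed throughout.

**Hypermodel.** A base model $g_\theta(x)$ predicts the label of $x$. Its parameter is produced from an index $z\sim\mathcal N(0,I)$, either by a fixed prior hypermodel $f_{\nu_{\rm prior}}$ or by a trainable hypermodel $f_\nu$. The two predictions are added. Each observation also carries a vector $\xi_i$, uniform on the unit sphere of the index space. These vectors are independent of each other, of the observations, and of $z$. We write $\Xi=(\xi_1,\dots,\xi_N)$.

## 3 RELATED WORK

**Guarantees for hypermodels.** The loss comes from Dwaracherla et al. (2020), and the theorem proved here is due to Li et al. (2022). Osband et al. (2023, Theorem 4) prove a related result for linear epinets as the index dimension grows. Li et al. (2024; 2025) obtain high-probability bounds on the learned variance or covariance under adaptive data collection. These results use random prior matrices and answer different questions, and we do not reprove them. The shortest earlier route to the minimizer that we know of is the column-wise ridge regression view of Li et al. (2025, Section 3.2). We compare with it in Section 4.2.

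**Sampling by perturbed least squares.** If the labels and the prior mean receive independent Gaussian perturbations of the right variances, the ridge regression solution is an exact posterior sample (Papandreou & Yuille, 2010; Bardsley et al., 2014; Osband et al., 2018). That result does not apply directly here: given $\Xi$, all perturbations are functions of the same $z$ and are generally correlated. We borrow two ideas from this literature. The solution is affine in the perturbations, and the prior can be handled like one more observation.

**Pointwise minimization.** A function that minimizes an integrand everywhere also minimizes the integral. This principle is classical (Rockafellar & Wets, 1998, Chapter 14). It has been used for hypernetworks (Lorraine & Duvenaud, 2018) and for bootstrap generators (Shin et al., 2020), and MacKay et al. (2019) study affine hypernetworks for quadratic objectives. Li et al. (2022, Appendix B.2) themselves offer the intuition that a hypermodel solves infinitely many perturbed regressions together, although their proof does not use it. We claim none of these ideas as new. Our contribution is to combine them into a shorter proof of the theorem.

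## 4 METHODOLOGY

### 4.1 PROOF DESIGN

At a fixed index $z$, the loss is a ridge regression objective in the total parameter $\theta$. The index shifts the labels and the prior mean, but leaves the quadratic coefficient $C^{-1}$ unchanged. The minimizer is consequently $\mu+CSz$ for a matrix $S$ that does not depend on $z$. This map is already a linear hypermodel, so it is the optimal one.

The matrix $S$ is a sum with one term for the prior and one for each observation. In the covariance $CSS^\top C$, the products of each term with itself add up to $C$. The remaining products form the error.

### 4.2 DIFFERENCES WITH LI ET AL. (2022; 2025): WHICH STEPS ARE REMOVED

Li et al. (2022, Appendix B.3) differentiate under the integral, once in the bias vector and once in the weight matrix. They prove a Gaussian moment lemma to evaluate the matrix derivative, and then solve the two stationarity equations.

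Li et al. (2025, Section 3.2) consider a symmetrized loss whose cross terms cancel, leaving separate ridge regressions. Their reduction adapts to the present loss. One applies $\mathbb E(a+b^\top z)^2=a^2+\|b\|^2$ to every square, regroups the result by coordinates of $z$, solves the resulting regressions, and reassembles the weight matrix.

Both routes end with a ridge regression calculation. Our proof performs that calculation once and omits the reduction leading to it; see Table 1. The covariance expansion that follows is the one in Li et al. (2022), arranged so that a single argument handles both kinds of cross terms.

Table 1: Work needed to identify the optimal hypermodel.

| | Derivatives under the integral | Moments of $z$ computed | Problems solved |
|---|:---:|:---:|:---:|
| Li et al. (2022) | vector and matrix | first and second | one for the bias, one for the weight |
| Column-wise reduction, after Li et al. (2025) | none | first and second | one for the bias, one per coordinate of $z$ |
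| **This work** | none | none | one |

### 4.3 TRAINING OBJECTIVE

For a given realization of $\Xi$, the objective of Li et al. (2022, Equation (4.1)) is

$$
L(\nu)=\mathbb E_z\left[\sum_{i=1}^N\Big(y_i+\sigma_\omega z^\top\xi_i-g_{f_{\nu_{\rm prior}}(z)}(x_i)-g_{f_\nu(z)}(x_i)\Big)^2+\frac{\sigma_\omega^2}{\sigma_p^2}\|f_\nu(z)\|^2\right].
\tag{4.1}
$$

### 4.4 THEORETICAL GUARANTEE

We use the same hypotheses as Li et al. (2022).

**Assumption 1.** *The data follow the model of Section 2, and $g_\theta(x)=x^\top\theta$. The hypermodels are*

$$
f_\nu(z)=\nu_w^\top z+\nu_b,\qquad f_{\nu_{\rm prior}}(z)=(\nu_w^{\rm prior})^\top z+\nu_b^{\rm prior},
$$

*with $\nu_w^{\rm prior}=\sigma_pI$ and $\nu_b^{\rm prior}=\bar\theta_p$. In particular, $z$ and the $\xi_i$ lie in $\mathbb R^d$.*

**Theorem 1** (Informal; Li et al., 2022). *Under Assumption 1, let $\nu^\star$ minimize (4.1). Given $\Xi$, the output $f_{\nu_{\rm prior}}(z)+f_{\nu^\star}(z)$ is Gaussian with mean $\mu$ and covariance $C+\mathrm{err}(\Xi)$, where $\mathbb E_\Xi[\mathrm{err}(\Xi)]=0$.*

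Appendix A.1 contains the precise version and its proof. Because the minimizer is identified one index at a time, the same argument gives more.

**Corollary 1.** *Keep Assumption 1, apart from one of the following changes.*

*(a) Let $f_\nu$ range over any class of measurable maps containing the affine maps. Then every minimizer of (4.1) agrees almost everywhere with the minimizer in Theorem 1.*

*(b) In (4.1), draw $z$ from any distribution that has a finite second moment and is not concentrated on an affine hyperplane. Then the minimizer is unique and equals the one in Theorem 1. Almost surely, this covers the empirical average over $d+1$ or more independent standard Gaussian indices.*

The proof is in Appendix A.2.

**Remark 1.** *Li et al. (2022) show by a separate calculation that label noise independent of $z$ gives the wrong covariance. In our proof this is the special case $\xi_i=0$; see Appendix A.3.*

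## 5 CONCLUSION AND FUTURE WORK

The posterior guarantee for HyperDQN follows from completing one square before averaging over the index. Like the original theorem, our result says that the covariance error has mean zero for fixed data, and it does not say that the error is small. A natural next question is whether the concentration arguments for adaptively collected data (Li et al., 2024; 2025) can also be shortened.

## REPRODUCIBILITY STATEMENT

All proofs are in Appendix A. They do not invoke any result from the cited papers.

# APPENDIX

## A FROM RIDGE REGRESSION TO THE OPTIMAL HYPERMODEL

### A.1 PROOF OF THEOREM 1

**Theorem 1** (Formal statement). *Under Assumption 1, for every realization of $\Xi$, the objective (4.1) has a unique minimizer $\nu^\star=(\nu_w^\star,\nu_b^\star)$. It satisfies*

$$
\nu_b^{\rm prior}+\nu_b^\star=\mu,\qquad
(\nu_w^{\rm prior}+\nu_w^\star)^\top(\nu_w^{\rm prior}+\nu_w^\star)=C+\mathrm{err}(\Xi),
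$$

*where*

$$
\mathrm{err}(\Xi)=C\left(\frac1{\sigma_\omega^2}\sum_{\substack{1\le i,j\le N\\ i\ne j}}x_i\xi_i^\top\xi_jx_j^\top+\frac1{\sigma_\omega\sigma_p}\sum_{i=1}^N\big(x_i\xi_i^\top+\xi_ix_i^\top\big)\right)C.
\tag{A.1}
$$

*Given $\Xi$, we have $f_{\nu_{\rm prior}}(z)+f_{\nu^\star}(z)\sim\mathcal N(\mu,\,C+\mathrm{err}(\Xi))$. Moreover, $\mathbb E_\Xi[\mathrm{err}(\Xi)]=0$.*

*Proof.* Put $S_0=I/\sigma_p$, $S_i=x_i\xi_i^\top/\sigma_\omega$ for $1\le i\le N$, and $S=\sum_{i=0}^NS_i$.

**Step 1: the minimizer.** Write $\theta=\bar\theta_p+\sigma_pz+f_\nu(z)$ for the total output. By (2.1), the integrand of (4.1) divided by $\sigma_\omega^2$ is

$$
\begin{aligned}
&\frac1{\sigma_\omega^2}\sum_{i=1}^N\big(y_i+\sigma_\omega\xi_i^\top z-x_i^\top\theta\big)^2+\frac1{\sigma_p^2}\big\|\theta-\bar\theta_p-\sigma_pz\big\|^2\\
&\qquad=\theta^\top C^{-1}\theta-2\theta^\top\big(C^{-1}\mu+Sz\big)+c_1(z)\\
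&\qquad=\big\|\theta-(\mu+CSz)\big\|_{C^{-1}}^2+c_2(z).
\end{aligned}
\tag{A.2}
$$

Here $c_1$ and $c_2$ do not involve $\nu$, and they are integrable because they are polynomials of degree at most two. As $\nu$ varies, $z\mapsto\theta$ ranges over all affine maps, including $z\mapsto\mu+CSz$. So $\nu$ is optimal exactly when $\theta=\mu+CSz$ for almost every $z$, that is, when

$$
\nu_b^{\rm prior}+\nu_b=\mu,\qquad(\nu_w^{\rm prior}+\nu_w)^\top=CS.
$$

Given $\Xi$, the optimal output therefore has distribution $\mathcal N(\mu,\,CSS^\top C)$.

**Step 2: its covariance.** Since $\|\xi_i\|=1$, (2.1) gives $\sum_{i=0}^NS_iS_i^\top=C^{-1}$. Hence

$$
CSS^\top C=C+C\Bigg(\sum_{\substack{0\le i,j\le N\\ i\ne j}}S_iS_j^\top\Bigg)C.
$$

The last term is (A.1): pairs with $i,j\ge1$ give its first sum, and pairs containing $0$ give its second. The $S_i$ are bounded and independent, and all except $S_0$ have mean zero. Thus $\mathbb E_\Xi[S_iS_j^\top]=0$ whenever $i\ne j$. $\square$

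### A.2 PROOF OF COROLLARY 1

Identity (A.2) holds for all $z$ and $\theta$, and $c_2$ is integrable in both settings. The affine map $z\mapsto\mu+CSz$ also remains available. Hence a hypermodel is optimal exactly when its total output equals $\mu+CSz$ almost surely under the training distribution. This proves (a).

For (b), the set on which two distinct affine maps agree lies in an affine hyperplane, so it cannot have probability one. Finally, $d+1$ independent standard Gaussian points in $\mathbb R^d$ almost surely lie in no common affine hyperplane. $\square$

### A.3 WHY MUST THE LABEL NOISE DEPEND ON THE INDEX?

Suppose that $\sigma_\omega z^\top\xi_i$ in (4.1) is replaced by a stored number $\omega_i$ that does not depend on $z$. Step 1 holds for arbitrary vectors $\xi_i$, so we may apply it with $\xi_i=0$ and labels $y_i+\omega_i$. Then $S=I/\sigma_p$, and the optimal output has distribution

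$$
\mathcal N\left(\mu+\frac1{\sigma_\omega^2}C\sum_{i=1}^Nx_i\omega_i,\ \ \frac{1}{\sigma_p^2}C^2\right).
$$

This covariance equals $C$ only if $C=\sigma_p^2I$, which by (2.1) means that every $x_i$ is zero. We thus recover the negative result of Li et al. (2022, Appendix B.4).
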